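# Free Reverse Water-Filling for Incoherent Vector Gaussian Sources under Individual Distortion Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rate-distortion function (RDF) of a Gaussian vector with a separate distortion constraint on each of its $N$ components. When the semidefinite condition (SDC) fails, formulas have been available only for two components or highly structured covariances. We derive a large-$N$ counterpart of reverse water-filling, based on free multiplicative convolution, for unit-variance sources with bounded spectra whose limiting law has no atom at zero. For independent constraints drawn from a law on $(0,1)$ with finite logarithmic moment, the formula holds for every such law if and only if the covariance satisfies an explicit incoherence condition. The optimal distortions are then, on average, the constraints clipped at one common level. We also obtain the limiting dimension of the optimal reconstruction when the spectral law has no atoms. If the RDF asymptotically depends only on the histogram of the constraints, it must obey this formula, and the constraints need not be random. This is the case for a uniformly random correlation matrix. For that source and any prescribed constraints bounded away from 0 and 1, the formula gives the total rate with an expected error bounded independently of $N$.

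## I. Introduction

Sensing and learning systems produce long vectors of correlated measurements, and different measurements must be kept at different accuracies. The least rate at which this can be done is given by the rate-distortion function (RDF). For a Gaussian vector with covariance $K$, two criteria are in common use.

- **Sum distortion criterion:** Only the total distortion is limited. Reverse water-filling on the eigenvalues of $K$ gives the rate and the dimension of the reconstruction [1].
- **Individual distortion criteria:** Component $i$ must satisfy $d_i\le e_i$. The RDF solves a Max-Det problem [2], which also depends on the eigenvectors of $K$.

With $E=\operatorname{diag}(e_1,\dots,e_N)$, the Hadamard rate $\frac12\log(\det K/\det E)$ is exact under the semidefinite condition (SDC) $K\succeq E$. Beyond the SDC, the case $N=2$ is solved [2], [3], and pairs of vector sources are studied in [4]. Chen *et al.* [5] bounded the dimension of the optimal reconstruction. They also showed that, for a two-type correlation (2TC) covariance and random constraints, the SDC is exponentially unlikely. Their later work [6] gives the full RDF for the 2TC covariance with two types of constraints. The rate, the distortion allocation and the dimension thus remain undetermined for a typical long source with heterogeneous constraints.

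In this paper, we determine all three. We consider unit-variance sources with bounded spectra converging to a law without an atom at zero. Theorem 1 is a stability result for arbitrary covariances. Theorem 2 uses it to establish *free reverse water-filling* for every incoherent covariance, under independent and identically distributed (i.i.d.) constraints on $(0,1)$ with finite logarithmic moment. Its dimension formula is exact when the spectral law has no atoms. Theorem 3 shows that any RDF that is asymptotically insensitive to permutations of the constraints obeys this law, even for constraints chosen with knowledge of the source. It also shows that randomly rotated covariances and uniformly random correlation matrices have this property. Theorem 4 proves that incoherence is necessary. For a uniformly random correlation matrix, Theorem 5 bounds the expected error in the *total* rate by a constant when the constraints stay away from 0 and 1. Theorem 6 gives the low-rate slope of the formula through one scalar equation.

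Several tools come from earlier work. Free multiplicative convolution is due to Voiculescu [7], [8], and the function $w$ below is Biane's subordination function [9]. Free spectral limits for structured matrices were proved under related flatness assumptions in [10]–[12]. Our proof of Lemma 3 starts from Soven's coherent potential [13], and Theorem 5 uses an interpolation in the manner of Guerra and Toninelli [14]. The spectral results concern diagonal weights that are independent of the source. The weights that solve the compression problem depend on the source and on all the constraints.

*Notation:* Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. We write $\|F\|$ and $\|F\|_F$ for the operator and Frobenius norms and $\circ$ for the entrywise product. For an $N\times N$ matrix, $\tau(F)=\operatorname{tr}(F)/N$ and
$$|F|_4=\Big(\frac1N\sum_{i,j}F_{ij}^4\Big)^{1/4}\le\tau\big((FF^{\mathsf T})^2\big)^{1/4}\le\|F\|.$$
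The spectral law of a symmetric matrix is the empirical law of its eigenvalues. A scalar added to a matrix stands for a multiple of $I$.

## II. System Model

### A. Setup

The source emits i.i.d. copies of $\mathbf x\sim\mathcal N(0,K)$, where $K\succ0$ is $N\times N$. Unless stated otherwise, $K_{ii}=1$ and $e\in(0,1]^N$. One encoder observes all components.

### B. Definition of RDF

The RDF $R(e)$ is the infimum of the rates at which long block codes attain mean squared error asymptotically at most $e_i$ on every component $i$.

**Lemma 1** ([2]). *The RDF is*
$$R(e)=\min\Big\{\tfrac12\log\det(D^{-1}K):\ \operatorname{diag}(D)\le e,\ 0\prec D\preceq K\Big\}.$$

Let $D^\star$ be the minimizer and $d^\star$ its diagonal. The optimal reconstruction has covariance $K-D^\star$, and its dimension is $r(e)=\operatorname{rank}(K-D^\star)$.

## III. Source Compression with Arbitrary Covariance

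In this section the variances are arbitrary. Write $K=AA^{\mathsf T}$, where $A$ has rows $a_i^{\mathsf T}$. Let
$$\varphi(x)=\log^+x+\min\{x,1\},\qquad h(x)=\varphi'(x)=\min\{1,1/x\}.$$
For weights $q\ge0$ and $Q=\operatorname{diag}(q)$, define
$$B=A^{\mathsf T}QA,\quad C=h(B),\quad M=I-C,\quad P=C^{-1}-B,$$
$$G(q)=\operatorname{tr}\varphi(B),\qquad d(q)=\operatorname{diag}(ACA^{\mathsf T}).$$
Then $0\preceq M,P\preceq I$ and $PM=0$. The function $G$ is concave with gradient $d(q)$. This gradient is $\|K\|^2$-Lipschitz, because $h$ is 1-Lipschitz. Moreover,
$$G(q)=\operatorname{tr}\log^+B+\langle q,d(q)\rangle,\qquad q_id_i(q)\le1.\tag{1}$$
The inequality holds because $Q^{1/2}ACA^{\mathsf T}Q^{1/2}$ has the same nonzero eigenvalues as $Bh(B)\preceq I$.

We first record the standard Lagrangian form of Lemma 1.

**Lemma 2.** *We have*
$$2R(e)=\max_{q\ge0}\{G(q)-\langle q,e\rangle\},\qquad G(q)=\min_e\{2R(e)+\langle q,e\rangle\}.\tag{2}$$
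*The minimum is attained at $e=d(q)$. A vector $q$ attains the maximum if and only if $d(q)\le e$, with equality wherever $q_i>0$. In that case $q_i\le1/e_i$, $D^\star=ACA^{\mathsf T}$, and $r(e)$ is the number of eigenvalues of $B$ above 1.*

*Proof:* Neither $G$ nor $ACA^{\mathsf T}$ depends on the choice of $A$, so take $A$ square. A feasible $D$ equals $A\tilde CA^{\mathsf T}$ with $0\prec\tilde C\preceq I$. Hence
$$\begin{aligned}-\log\det\tilde C+\langle q,e\rangle&\ge-\log\det\tilde C+\operatorname{tr}(C^{-1}\tilde C)-\operatorname{tr}(P\tilde C)\\&\ge-\log\det C+N-\operatorname{tr}P=G(q),\end{aligned}$$
and equality forces $\tilde C=C$. The maximum in (2) exists because $G$ grows logarithmically. Its first-order conditions are those stated, and under them $\tilde C=C$ is feasible and gives equality. Every $q$ satisfies these conditions for $e=d(q)$. The remaining claims follow from (1) and $K-D^\star=AMA^{\mathsf T}$. ∎

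In particular, $R$ is $1/(2\delta)$-Lipschitz in the $\ell_1$ norm on $[\delta,1]^N$. The next theorem compares the optimal weights with trial weights. Primes mark the matrices built from $q'$.

**Theorem 1.** *Let $q$ be optimal for $e$. Let $q'\ge0$, and let $\bar d\le e$ satisfy $\bar d_i=e_i$ wherever $q_i'>0$. Put*
$$J=\langle q-q',\,d(q')-\bar d\rangle,\qquad Y=C'^{1/2}C^{-1}C'^{1/2}.$$
*Then*
$$0\le2R(e)-G(q')+\langle q',e\rangle\le J,\tag{3}$$
$$\operatorname{tr}(Y+Y^{-1}-2I)+\|PM'\|_F^2\le J,\tag{4}$$
$$A^{\mathsf T}(Q-Q')AM'=C'^{-1/2}(Y-I)C'^{-1/2}M'-PM'.\tag{5}$$

*Proof:* By (2) and concavity, the middle term of (3) lies between 0 and $\langle q-q',d(q')-e\rangle$. The latter equals $J+\langle q,\bar d-e\rangle\le J$.

Complementary slackness gives
$$\langle q-q',\bar d-d(q)\rangle=\langle q,\bar d-e\rangle+\langle q',d(q)-e\rangle\le0.$$
Using $B=C^{-1}-P$ and $PM=P'M'=0$, we obtain
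$$\begin{aligned}J&\ge\langle q-q',d(q')-d(q)\rangle=\operatorname{tr}\big((B-B')(C'-C)\big)\\&=\operatorname{tr}(Y+Y^{-1}-2I)+\operatorname{tr}(PM')+\operatorname{tr}(P'M).\end{aligned}$$
Since $\operatorname{tr}(P'M)\ge0$ and $\operatorname{tr}(PM')\ge\|PM'\|_F^2$, this proves (4). Expanding $(B-B')M'$ gives (5). ∎

Theorem 1 reduces the problem to finding trial weights that nearly meet the constraints. Closeness of the distortion matrices would not suffice to determine the dimension, since rank is discontinuous. Identity (5) will give closeness of the weights themselves.

## IV. Source Compression with Incoherent Covariance

### A. Framework for Covariance Modeling

**Definition 1.** A sequence of correlation matrices $K=K_N\succ0$ is *admissible* if $\|K\|\le L$ for a constant $L$ and its spectral laws converge weakly to a law $\mu$ with $\mu(\{0\})=0$. It is *incoherent* if it is admissible and
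$$|K^p-\tau(K^p)|_4\to0\qquad\text{for every integer }p\ge1.\tag{6}$$

By polynomial approximation, (6) extends from powers to all continuous functions of $K$. The condition is deterministic. For example, it holds for any admissible sequence with two distinct eigenvalues whose correlations tend uniformly to zero. It fails for a stationary process with a fixed non-flat spectrum.

**Remark 1.** The norm bound excludes strong common factors, such as those of the 2TC model. A bounded number of them does not affect the limiting rate per component. Indeed, by (2) and eigenvalue interlacing, removing $k$ common factors changes $R(e)$ by $O(k\log(N/\delta))$ when all $e_i\ge\delta$. ◊

### B. Free Reverse Water-Filling

The $S$-transform of a law $\nu\ne\delta_0$ on $[0,\infty)$ is given by
$$S_\nu(-u)=\frac{1-u}{uw},\qquad\text{where } u=\int\frac{t}{t+w}\,d\nu(t),\quad w>0.$$
The free multiplicative convolution $\rho=\mu\boxtimes\nu$ is the law with $S_\rho=S_\mu S_\nu$ near zero, and $\mu\boxtimes\delta_0=\delta_0$. It is weakly continuous in $\nu$ [7], [8]. For $y>0$, define $w(y)>0$ by
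$$\int\frac{t}{t+w(y)}\,d\nu(t)=\int\frac{x}{x+y}\,d\rho(x),\tag{7}$$
with $w(y)=y$ if $\nu=\delta_0$. For $t\ge0$, define a law $\kappa_t$ on $[0,\infty)$ and a number $d_\nu(t)$ by
$$\int\frac{d\kappa_t(x)}{x+y}=\frac1{t+w(y)},\qquad d_\nu(t)=\int h\,d\kappa_t.\tag{8}$$
The next lemma shows that $d_\nu(t)$ is the distortion of a component of weight $t$ when the other weights follow $\nu$.

**Lemma 3.** *Let $K$ be incoherent, and let the $q_i$ be i.i.d. with law $\nu$. The objects in (7) and (8) exist and have the following properties.*

1. *In probability, the spectral law of $B$ tends to $\rho$, and $\frac1N\sum_i|d_i(q)-d_\nu(q_i)|\to0$.*
2. *The function $d_\nu$ is 1-Lipschitz and non-increasing, and it is strictly decreasing where it is below 1. For each $t$, the value $d_\nu(t)$ is weakly continuous in $\nu$, and*
$$\frac1{t+w(1)}\le d_\nu(t)\le\min\{1,1/t\}.\tag{9}$$

*Proof:* Take $A=K^{1/2}$ and $T=A(B+y)^{-1}A=(Q+yK^{-1})^{-1}$.

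**Step 1: Bounded weights and large $y$.** Suppose $q_i\le k$. For $\sigma\in[0,k]$, put $g=\int\lambda(y+\sigma\lambda)^{-1}d\mu(\lambda)$. By the intermediate value theorem, we can choose $\sigma$ with
$$\mathbb E\big[(1+g(q_1-\sigma))^{-1}\big]=1.$$
Define
$$F=K(y+\sigma K)^{-1}-g,\quad Z=(I+g(Q-\sigma))^{-1},\quad\Delta=(Q-\sigma)Z,\quad V=F(I+\Delta F)^{-1}.$$
Incoherence gives $|F|_4\to0$. The diagonal entries of $\Delta=(I-Z)/g$ are independent and centered. For large $y$, we have $\|\Delta\|\le2k$ and $\|F\|,\|V\|=O(1/y)$, with constants depending only on $k$ and $L$. Since $I+(Q-\sigma)(g+F)=Z^{-1}(I+\Delta F)$,
$$T=(g+F)(I+\Delta F)^{-1}Z=gZ+ZVZ.\tag{10}$$

We show that $a=(\mathbb E|V|_4^4)^{1/4}$ tends to zero. Adding $s$ to $\Delta_l$ changes $V_{ij}$ by
$$-sV_{il}V_{lj}/(1+sV_{ll}).\tag{11}$$
The choice $s=-\Delta_l$ shows that $V_{lj}/(1-\Delta_lV_{ll})$ is independent of $\Delta_l$. Its product with $\Delta_l$ therefore has mean zero. As $V=F-F\Delta V$, it follows that
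$$\mathbb EV=F+\mathbb E[F\Xi V],\qquad\Xi=\operatorname{diag}\Big(\frac{\Delta_l^2V_{ll}}{1-\Delta_lV_{ll}}\Big).$$
The bound $|F\Xi V|_4\le\|F\|\|V\|\tau(\Xi^4)^{1/4}$ gives $|\mathbb EV|_4\le|F|_4+O(a/y^2)$.

For a function $f$ of independent variables, the moment form of the Efron–Stein inequality [15] bounds $\mathbb E(f-\mathbb Ef)^4$ by a universal constant times $\mathbb E(\sum_l(f-f^{(l)})^2)^2$. Here $f^{(l)}$ is obtained by resampling variable $l$. Applying it to each $V_{ij}$ and using (11), we get
$$\mathbb E|V-\mathbb EV|_4^4=O\big(N^{-1}\mathbb E\|(V\circ V)^2\|_F^2\big)=O(a^4/y^4),$$
because $\|V\circ V\|\le\|V\|^2$. Thus $a\le|F|_4+O(a/y)$, and $a\to0$ for every sufficiently large $y$.

With $w=1/g-\sigma$, (10) now gives
$$\frac1N\sum_i\mathbb E\Big|T_{ii}-\frac1{q_i+w}\Big|\to0.\tag{12}$$
Hence $\tau(B(B+y)^{-1})=\tau(QT)$ tends to $u=1-wg=\sigma g$. The spectral law of $B$ therefore has a deterministic limit $\rho$, and
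$$u=\int\frac{x\,d\rho}{x+y}=\int\frac{t\,d\nu}{t+w}=\int\frac{\sigma\lambda\,d\mu}{\sigma\lambda+y}.$$
For $\nu\ne\delta_0$, these equalities and $w/\sigma=(1-u)/u$ say that $S_\rho(-u)=S_\mu(-u)S_\nu(-u)$. Hence $\rho=\mu\boxtimes\nu$. For $\nu=\delta_0$, we have $\sigma=0$ and $w=y$.

**Step 2: The laws $\kappa_t$.** Let $\kappa_{i,t}$ be the spectral measure of $B+(t-q_i)a_ia_i^{\mathsf T}$ at the unit vector $a_i$. By the Sherman–Morrison formula,
$$\int\frac{d\kappa_{i,t}(x)}{x+y}=\frac1{t+w_i(y)},$$
where $w_i(y)\ge y$ does not depend on $t$. At $t=q_i$, this integral is $T_{ii}$. So for a uniformly chosen index $i$ and large $y$, (12) gives $w_i(y)\to w(y)$ in probability.

The functions $1/(x+y)$ with $y$ large span a dense subspace of $C_0[0,\infty)$. Thus $\kappa_{i,t}$ converges vaguely in probability to a deterministic measure $\kappa_t$. This extends (7), (8) and (12) to all $y>0$.

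Suppose two weight vectors differ by at most $\varepsilon$ outside $\varepsilon N$ coordinates. Their matrices $T$ differ by a term of norm at most $\varepsilon L^2/y^2$ and a term of rank at most $\varepsilon N$ and norm at most $L/y$. Their diagonals therefore differ by $O_y(\varepsilon)$ on average. Truncation, eigenvalue interlacing and the continuity of $\boxtimes$ now extend the preceding conclusions to unbounded $\nu$. The same estimate, applied to coupled weights, shows that $w(y)$ is weakly continuous in $\nu$. Hence so is $d_\nu(t)$.

Each $\kappa_t$ has mass one, since
$$0\le1-\frac y{w(y)}\le\lim_N\tau(K-yT)\le L\int\frac{x\,d\rho}{x+y}\to0\qquad(y\to\infty).$$

**Step 3: The distortion function.** Put $f_i(t)=\int h\,d\kappa_{i,t}$, so that $f_i(q_i)=d_i(q)$. The derivative formula for matrix functions gives, for almost every $t$,
$$-f_i'(t)=\iint\frac{h(x')-h(x)}{x-x'}\,d\kappa_{i,t}(x)\,d\kappa_{i,t}(x').$$
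The quotient lies between $(1-h(x))h(x)h(x')$ and 1. The $f_i$ are thus non-increasing and 1-Lipschitz, so their convergence to $d_\nu$ is locally uniform. This proves part 1. In the limit, for $t<t'$,
$$d_\nu(t)-d_\nu(t')\ge\int_t^{t'}d_\nu(s)\int(1-h)h\,d\kappa_s\,ds.$$
If $d_\nu(t)<1$, every $\kappa_s$ with $s\ge t$ has mass in $(1,\infty)$, so the right side is positive. Finally, (9) follows from $h(x)\ge1/(1+x)$ and (1). ∎

We call a law $\pi$ on $(0,1)$ a *constraint profile* if $\int\log(1/e)\,d\pi(e)<\infty$. Define
$$q_\nu(e)=\min\{t\ge0:d_\nu(t)\le e\}.$$
By Lemma 3, this function is continuous and non-increasing on $(0,1)$. The *free water-filling equation* for $\nu$ is
$$\nu=\text{law of }q_\nu(e)\quad\text{when }e\sim\pi.\tag{13}$$
It involves only $\mu$ and $\pi$.

**Theorem 2.** *Let $K$ be incoherent, and let $\pi$ be a constraint profile. Equation (13) has a unique solution $\nu$. Put $\rho=\mu\boxtimes\nu$ and $e_*=d_\nu(0)$. If the $e_i$ are i.i.d. with law $\pi$, then in probability*
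$$\frac{R(e)}N\to\mathcal R(\mu,\pi):=\frac12\int\log^+x\,d\rho(x),\tag{14}$$
$$\frac1N\sum_i\big|d_i^\star-\min\{e_i,e_*\}\big|\to0,\tag{15}$$
$$\rho((1,\infty))-o(1)\le\frac{r(e)}N\le\rho([1,\infty))+o(1).\tag{16}$$
*The two limits in (16) coincide if $\mu$ has no atoms. Moreover,*
$$2\mathcal R(\mu,\pi)=\max_{q(\cdot)}\Big\{\int\varphi\,d\big(\mu\boxtimes\operatorname{law}q(e)\big)-\mathbb E[e\,q(e)]\Big\},\tag{17}$$
*where $q(\cdot)\ge0$ is measurable and $e\,q(e)$ is bounded. The function $q_\nu$ attains the maximum.*

*Proof:* **Existence.** The laws on $[0,\infty)$ that are stochastically dominated by the law of $1/e$ form a convex, weakly compact set. By (9), the map $\nu\mapsto\operatorname{law}q_\nu(e)$ preserves this set. The continuity and strict monotonicity in Lemma 3 make $q_\nu(e)$ continuous in $\nu$ for every $e\in(0,1)$. The Schauder–Tychonoff theorem gives a fixed point.

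**Rate.** Fix a solution $\nu$, and take $A=K^{1/2}$. Apply Theorem 1 with
$$q_i'=q_\nu(e_i),\qquad\bar d_i=d_\nu(q_i')=\min\{e_i,e_*\}.$$
Both $q_i$ and $q_i'$ lie in $[0,1/e_i]$. Hence $J$ and $|\langle q',d(q')-\bar d\rangle|$ are at most
$$\sum_i|d_i(q')-\bar d_i|/e_i.\tag{18}$$
By (9), $1/e_i\le q_i'+w(1)$. With (1), this bounds every summand by $1+w(1)$. For each $\delta>0$, Lemma 3 shows that the summands with $e_i\ge\delta$ total $o(N)$. Letting $\delta\to0$ shows that (18) is $o(N)$.

By (1) and (3), $2R(e)=\operatorname{tr}\log^+B'+o(N)$. The $j$-th largest eigenvalue of $B'$ is at most $L$ times the $j$-th largest $1/e_i$. The logarithmic moment of $\pi$ thus gives uniform integrability, and (14) follows from Lemma 3. The same limit in (2) shows that no function exceeds $2\mathcal R$ in (17). By (3), $q_\nu$ attains that value.

**Allocation.** Call a matrix sequence *negligible* if the empirical law of its singular values tends to $\delta_0$, and *tight* if these laws are tight. Both notions are understood in probability. Sums of negligible sequences are negligible, and so are products of a negligible and a tight sequence. A negligible sequence of bounded norm has trace norm $o(N)$.

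By (4), the matrices $Y-I$, $Y^{-1}-I$ and $PM'$ are negligible. Hence $C-C'=C'^{1/2}(Y^{-1}-I)C'^{1/2}$ is negligible, and it is bounded. Thus $\|d^\star-d(q')\|_1=o(N)$, which proves (15).

**Dimension.** The matrix $C'^{-1/2}$ is tight by Lemma 3, and $A^{-1}$ is tight because $\mu(\{0\})=0$. By (5), $(Q-Q')AM'A$ is negligible.

Fix $\varepsilon>0$, and let $\Pi$ be the coordinate projection onto $\mathcal I=\{i:|q_i-q_i'|>\varepsilon\}$. Multiplication by a diagonal matrix of norm at most $1/\varepsilon$ shows that $\Pi AM'A$ is negligible. It is also bounded, so
$$\sum_{i\in\mathcal I}(1-e_i)\le\sum_{i\in\mathcal I}(1-d_i(q'))+o(N)=\operatorname{tr}(\Pi AM'A)+o(N)=o(N).$$
Since $\pi$ has no mass at 1, this forces $|\mathcal I|=o(N)$. Thus $Q-Q'$ and $B-B'$ are negligible. The spectral law of $B$ tends to $\rho$, and Lemma 2 gives (16). A positive atom of $\mu\boxtimes\nu$ requires an atom of $\mu$ and an atom of $\nu$ whose masses sum to more than one [16]. Hence $\rho(\{1\})=0$ if $\mu$ has no atoms.

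**Uniqueness.** We have shown that the empirical law of the optimal weights $q$ tends to $\nu$. These weights do not depend on which solution was fixed, so the solution is unique. ∎

Theorem 2 has two water levels. The level 1 acts on the spectrum $\mu\boxtimes\nu$: modes above it are encoded and modes below it are dropped. The level $e_*$ acts on the constraints. Apart from $o(N)$ components, constraints below $e_*$ are active, and components with milder constraints receive distortion close to $e_*$ at no extra rate.

For identical constraints, $\nu$ is a point mass $\delta_{1/\theta}$, and we recover classical reverse water-filling with $e=\int\min\{\lambda,\theta\}\,d\mu$. For independent components, $q_\nu(e)=1/e$ and $e_*=1$.

### C. Characterization of the Range of Validity

We examine the scope of Theorem 2 from two sides, using the following facts. Put $T_y=K(y+K)^{-1}$.

- **(F1)** The numbers $\int\varphi(tx)\,d\rho(x)$, $t>0$, determine a compactly supported law $\rho$ on $[0,\infty)$. Indeed, their derivative in $\log t$ is $\int\min\{tx,1\}\,d\rho$.
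- **(F2)** For $S=\operatorname{diag}(s)$ with $s\in\{\pm1\}^N$, $|\varepsilon|<1$ and $Q=I+\varepsilon S$,
$$\frac1N\log\frac{\det(y+B)}{\det(y+K)}=-\sum_{k\ge1}\frac{(-\varepsilon)^k}k\,\tau\big((ST_y)^k\big).$$
The coefficients are bounded by 1. So if the difference of two such series tends to zero for every $\varepsilon$, then so does the difference of each coefficient.
- **(F3)** An admissible sequence is incoherent if $|T_y-\tau(T_y)|_4\to0$ for all $y>0$. Indeed, the constants and the functions $\lambda/(y+\lambda)$ span a dense subspace of $C[0,L]$.

#### 1) Arbitrary Distortion Constraints

We call an admissible sequence *permutation-insensitive* if, for every $\delta>0$, permuting the entries of $e$ changes $R(e)$ by $o(N)$, uniformly over all permutations and all $e\in[\delta,1]^N$. By (2), this is equivalent to the same property of $G$ on every cube $[0,k]^N$, on which $d_i(q)\ge h(Lk)$.

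**Theorem 3.** *(a) A permutation-insensitive sequence is incoherent. It satisfies (14)–(16) for every sequence of constraint vectors whose empirical laws tend to a constraint profile $\pi$ and for which $\frac1N\sum_i\log e_i\to\int\log e\,d\pi$.*

*(b) The following sequences are almost surely permutation-insensitive:*

- *the matrices $U\Lambda U^{\mathsf T}$ rescaled to unit diagonal, where $U$ is Haar orthogonal and $\Lambda\succ0$ is bounded, with spectral laws tending to a law $\mu$ of mean one without an atom at zero;*
- *matrices drawn from the uniform (Lebesgue) distribution on all $N\times N$ correlation matrices. Here $\mu$ is the Marchenko–Pastur law $\mu_{\rm MP}$, with density $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ on $(0,4)$.*

*Proof:* **(a) Incoherence.** By (F1) and compactness, permuting bounded weights does not change any subsequential limit of the spectral law of $B$. By (F2), permuting $s$ changes $\tau(ST_y)$ and $\tau((ST_y)^2)$ by $o(1)$, uniformly in $s$. Each is therefore close to its average over permutations.

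For the first quantity, this gives $\sum_i|(T_y)_{ii}-\tau(T_y)|=o(N)$. For the second, let $H$ be $T_y\circ T_y$ with its diagonal set to zero. Its entries are nonnegative and its row sums are at most 1. Obtain $H'$ by subtracting the mean off-diagonal entry, which is $O(1/N)$, from every off-diagonal entry. Then $s^{\mathsf T}H's=o(N)$ uniformly over sign vectors.

This form is multilinear, so the bound extends to $[-1,1]^N$. Polarization gives $\max_s\|H's\|_1=o(N)$. Averaging over $s$ and using Khintchine's inequality, we find that the Euclidean norms of the rows of $H'$ sum to $o(N)$. The same then holds for the rows $H_i$ of $H$, and
$$\sum_{i\ne j}(T_y)_{ij}^4=\sum_i\|H_i\|_2^2\le\sum_i\|H_i\|_2=o(N).$$
Now (F3) applies.

**(a) Arbitrary constraints.** The proof of (14)–(16) needs only the stated convergence of the constraints and part 1 of Lemma 3 for $q'$. We therefore extend that part to all deterministic $q'$ whose empirical laws tend to $\nu$. Truncation reduces this to bounded $q'$, as in Step 2 of Lemma 3, since $h$ is a uniform limit of combinations of the functions $1/(x+y)$.

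Take any $s\in\{0,1\}^N$, and pass to a subsequence on which the empirical law of the pairs $(q_i',s_i)$ converges. Let $(\tilde q,\tilde s)$ be an i.i.d. sample from the limit. After a permutation, it is within $o(N)$ of $(q',s)$ in $\ell_1$. Since $G$ is 1-Lipschitz in $\ell_1$,
$$G(tq'+\varepsilon s)=G(t\tilde q+\varepsilon\tilde s)+o(N)\qquad(t,\varepsilon\ge0).$$
The case $\varepsilon=0$ and (F1) identify the limiting spectral law. The case $t=1$, with $\varepsilon\to0$ after $N\to\infty$, gives $\langle s,d(q')\rangle=\langle\tilde s,d(\tilde q)\rangle+o(N)$, because $\nabla G$ is $L^2$-Lipschitz. By Lemma 3,
$$\sum_is_i\big(d_i(q')-d_\nu(q_i')\big)=o(N).$$
Choosing $s$ to mark first the positive and then the negative terms completes part (a).

**(b)** For the covariance $U\Lambda U^{\mathsf T}$ and $q\in[0,k]^N$, the function $G(q)$ is $O(\sqrt N)$-Lipschitz in $U$ for the Frobenius norm. We may take $U\in SO(N)$. A 1-Lipschitz function on that group deviates from its mean by $t$ with probability at most $2\exp(-cNt^2)$ [17]. Hence
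$$\Pr\big(|G(q)-\mathbb EG(q)|>\varepsilon N\big)\le2\exp(-c'\varepsilon^2N^2).$$
An $\varepsilon$-grid of the cube has only $\exp(O(N))$ points. By the Borel–Cantelli lemma, $G-\mathbb EG=o(N)$ uniformly on the cube, almost surely. The function $\mathbb EG$ is symmetric in $q$.

The same concentration shows that the diagonal entries of $U\Lambda U^{\mathsf T}$ tend uniformly to 1. Rescaling therefore changes $G$ by $o(N)$ and preserves the limiting spectrum.

Finally, let $W=AA^{\mathsf T}$, where $A$ is $N\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries. Rescaled to unit diagonal, $W$ has density proportional to $(\det K)^{(n-N-1)/2}$ [18], which is uniform for $n=N+1$. In that case $W$ is orthogonally invariant, $\|W\|\to4$, and its spectral law tends to $\mu_{\rm MP}$, almost surely [19]. Conditioning on its eigenvalues reduces this case to the previous one. ∎

By Theorem 3, an asymptotic rate formula for an admissible source that depends only on the histogram of the constraints must be free reverse water-filling. Part (b) permits constraints chosen after the covariance is drawn.

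The theorem also shows that the dimension bounds of [5] can be far from tight. For a uniformly random correlation matrix and identical constraints, they equal $N-o(N)$ and $N\mu_{\rm MP}((e,4))+o(N)$, so both exceed $0.39N$ for large $N$. The true limiting fraction is $\mu_{\rm MP}((\theta,4))$, which tends to zero as $e\to1$.

#### 2) Necessary Source Correlations

**Theorem 4.** *An admissible sequence satisfies (14) for i.i.d. constraints from every constraint profile if and only if it is incoherent. Profiles with at most two atoms already force incoherence.*

*Proof:* Sufficiency is Theorem 2. For necessity, Theorem 3 provides an incoherent sequence $K'$ with the same law $\mu$. By assumption, $R_K(e)-R_{K'}(e)=o(N)$ for i.i.d. constraints with at most two values in $(0,1)$. Lipschitz continuity extends this to values in $(0,1]$.

Let the $q_i$ be i.i.d. from a law $\nu$ with at most two atoms, and set $e_i=d_\nu(q_i)$. By (2), and by Lemma 3 for $K'$,
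$$G_K(q)\le2R_K(e)+\langle q,e\rangle=2R_{K'}(e)+\langle q,e\rangle+o(N)=G_{K'}(q)+o(N).$$
Let $\tilde\rho$ be a subsequential limit of the expected spectral law of $B$ for $K$, and let $\rho=\mu\boxtimes\nu$. Applying the inequality to $tq$ gives
$$\int\varphi(tx)\,d\tilde\rho\le\int\varphi(tx)\,d\rho\qquad(t>0).\tag{19}$$

For any unit-diagonal covariance,
$$\mathbb E\tau(B)=\mathbb Eq_1,\qquad\mathbb E\tau(B^2)=(\mathbb Eq_1)^2\tau(K^2)+\operatorname{Var}q_1.$$
So $\tilde\rho$ and $\rho$ share their first two moments. Since
$$\int_0^\infty\big(tx-\varphi(tx)\big)\frac{dt}{t^3}=\frac{x^2}4,$$
equality must hold in (19) for all $t$. By (F1), $\tilde\rho=\rho$.

Now take $q_i=1+\varepsilon s_i$ with independent uniform signs. By (F2), each $\mathbb E\tau((ST_y)^k)$ is asymptotically the same for $K$ and $K'$. Write $T=T_y$ and $g=\lim\tau(T)$. The case $k=2$ gives $\frac1N\sum_iT_{ii}^2\to g^2$, so $\frac1N\sum_i(T_{ii}-g)^2\to0$. For $k=4$,
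$$\begin{aligned}\mathbb E\tau((ST)^4)&=\frac1N\Big(2\sum_{i,j}T_{ii}T_{ij}^2T_{jj}+\sum_{i,j}T_{ij}^4-2\sum_iT_{ii}^4\Big)\\&=2g^2\tau(T^2)-g^4+\frac1N\sum_{i\ne j}T_{ij}^4+o(1).\end{aligned}$$
The off-diagonal term tends to zero for $K'$, and hence also for $K$. Now (F3) applies. ∎

## V. Source Compression with Uniformly Random Covariance

### A. Accuracy at Finite Source Length

Let $\pi_e$ denote the empirical law of the entries of $e$.

**Theorem 5.** *Let $K$ be uniform on the $N\times N$ correlation matrices, and fix $\delta\in(0,1/2)$. There are constants $c_1,c_2>0$, depending only on $\delta$, such that every prescribed $e\in[\delta,1-\delta]^N$ satisfies*
$$\mathbb E\big|R(e)-N\mathcal R(\mu_{\rm MP},\pi_e)\big|\le c_1.\tag{20}$$
*For large $N$, with probability at least $1-\exp(-c_2N)$, the error is at most $c_1\sqrt{N\log N}$ for all such $e$ simultaneously.*

*Proof:* Both rates lie in $[0,\frac N2\log(1/\delta)]$, so we may assume that $N$ is large. Realize $K$ by rescaling $W=AA^{\mathsf T}$ with $n=N+1$, as in Theorem 3. Then $R(e)$ is the RDF of $W$ under the constraints $W_{ii}e_i$. Below, $G$ and $d$ refer to $W$, and all constants depend only on $\delta$.

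**Step 1: The mean of $G$.** For $q\in[0,2/\delta]^N$ with empirical law $\nu_q$, we claim that
$$\mathbb EG(q)=N\int\varphi\,d(\mu_{\rm MP}\boxtimes\nu_q)+O(1).\tag{21}$$
Replacing $n=N+1$ by $n=N$ changes $B$ by $O(1)$ in expected trace norm. Let $\gamma_N(q)$ be the mean of $G(q)$ in this square model. It suffices to prove
$$\gamma_{2N}(q,q)-2\gamma_N(q)=O(1).\tag{22}$$
Indeed, $2^{-j}\gamma_{2^jN}(q,\dots,q)$ tends to the main term of (21) by the Marchenko–Pastur theorem [19], and the errors form a geometric series.

Label the two halves of $\{1,\dots,2N\}$ by $s_i=\pm1$, and let $Q$ carry the weights $(q,q)$. For $u\in[0,1]$, let $A_u$ have independent centered Gaussian entries of variance $(1+us_is_j)/(2N)$. Put
$$H=\begin{pmatrix}0&Q^{1/2}A_u\\A_u^{\mathsf T}Q^{1/2}&0\end{pmatrix},\qquad f_0(x)=\varphi(x^2).$$
Then $\frac12\mathbb E\operatorname{tr}f_0(H)$ equals $\gamma_{2N}(q,q)$ at $u=0$ and $2\gamma_N(q)$ at $u=1$.

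The function $f_0''$ equals 2 on $(-1,1)$ and $-2/x^2$ outside. It is integrable and has bounded variation. Let $f$ be the convolution of $f_0$ with a Gaussian density of variance $1/N$. Then $|f-f_0|=O(1/N)$ and $|f''|\le2$. Also,
$$f''(x)=\int\psi(\omega)\exp(\mathrm i\omega x)\,d\omega,\qquad|\psi(\omega)|=O\Big(\frac{\exp(-\omega^2/2N)}{1+|\omega|}\Big).$$

Write $Z=Q\operatorname{diag}(s)\oplus0$ and $Z'=0\oplus\operatorname{diag}(s)$ in an eigenbasis of $H$, with eigenvalues $x_k$. Gaussian integration by parts and the Hessian formula for trace functions give
$$\frac d{du}\mathbb E\operatorname{tr}f(H)=\frac1{2N}\mathbb E\sum_{k,l}\Gamma_{kl}\big(Z_{kk}Z'_{ll}+Z_{kl}Z'_{kl}\big),$$
where $\Gamma_{kl}=\int_0^1f''(\xi x_k+(1-\xi)x_l)\,d\xi$. The second part is at most $\|Z\|_F\|Z'\|_F/N=O(1)$ in absolute value. The first part equals
$$\frac1{2N}\int\psi(\omega)\int_0^1\mathbb E\Big[\operatorname{tr}\big(Z\exp(\mathrm i\xi\omega H)\big)\operatorname{tr}\big(Z'\exp(\mathrm i(1-\xi)\omega H)\big)\Big]d\xi\,d\omega.$$
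Exchanging the two halves shows that both traces have mean zero. Each is $O(|\omega|\sqrt N)$-Lipschitz in $A_u$, so the Gaussian Poincaré inequality bounds its variance by $O(\omega^2)$. Since $\int\omega^2|\psi|=O(N)$, this part is also $O(1)$. This proves (22).

**Step 2: Trial weights.** Let $q'$ maximize $\mathbb EG(q)-\langle q,e\rangle$ over $q\ge0$. By symmetry and concavity, we may take $q_i'$ to depend only on $e_i$. The vector $m=\mathbb Ed(q')$ satisfies $m\le e$, with equality where $q_i'>0$. By (1), $q_i'\le1/\delta$. The maximizer in (17) obeys the same bound, so (21) gives
$$\mathbb EG(q')-\langle q',e\rangle=2N\mathcal R(\mu_{\rm MP},\pi_e)+O(1).\tag{23}$$

For bounded $q$, the function $G(q)$ is $O(\sqrt N)$-Lipschitz in $A$. It therefore has sub-Gaussian fluctuations of order one. A union bound over a $1/N$-grid gives $|G-\mathbb EG|=O(\sqrt{N\log N})$ throughout $[0,2/\delta]^N$, except with exponentially small probability. With the same kind of exception, all $W_{ii}\in[1/2,2]$ and $\sum_i|W_{ii}-1|=O(\sqrt N)$. The simultaneous claim follows from (2) and (23).

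**Step 3: The gain from adapting the weights.** Apply Theorem 1 to $W$ with $\bar d_i=W_{ii}m_i$. Put $\zeta=d(q')-\bar d$ and $z=q-q'$, so that $J=\langle z,\zeta\rangle$.

The Jacobian of $A\mapsto d(q')$ has rank at most $N$ and operator norm $O(1+\|A\|^3)$. The Poincaré inequality therefore gives $\sum_i\operatorname{Var}d_i(q')=O(1)$. Hence $\mathbb E\|\zeta\|_2^2=O(1)$.

Let $\eta=\delta^2/400$, and let $\Pi$ project onto the $\lceil\eta N\rceil$ lowest eigenvectors of $W$. For some constant $c>0$, the following hold for all $i$, except with exponentially small probability:
$$\|A\|\le3,\quad\tfrac12\le W_{ii}\le2,\quad W_{ii}-d_i(q')\ge\tfrac\delta2,\quad\Pi_{ii}\le2\eta,\quad W\succeq c(I-\Pi).$$
The first two are standard Gaussian bounds. The third follows from Gaussian concentration on $\{\|A\|\le3\}$, since its left side has mean at least $\delta$. The fourth holds because $\Pi$ projects onto a uniformly random subspace. For the fifth, delete $\lceil\eta N\rceil$ rows of $A$. The least singular value of the remaining matrix is at least $(1-\sqrt{1-\eta})/2$, except with exponentially small probability [20], and interlacing applies.

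On this event, $X=AM'^2A^{\mathsf T}$ satisfies $\|X\|\le9$ and
$$X_{ii}\ge(a_i^{\mathsf T}M'a_i)^2/W_{ii}\ge\delta^2/8.$$
Schur's inequality $\|\Pi\circ X\|\le\|X\|\max_i\Pi_{ii}$ then gives
$$W\circ X\succeq c(I-\Pi)\circ X\succeq c(\delta^2/8-18\eta)I.$$
Both $B$ and $B'$ are bounded on the event. By (4) and (5),
$$z^{\mathsf T}(W\circ X)z=\|A^{\mathsf T}(Q-Q')AM'\|_F^2=O(J).$$
Thus $\|z\|_2^2=O(J)$. Since $J\le\|z\|_2\|\zeta\|_2$, we obtain $J=O(\|\zeta\|_2^2)$.

By (3), on this event $2R(e)$ is within $O(\|\zeta\|_2^2)$ of $G(q')-\sum_iq_i'W_{ii}e_i$. This variable has variance $O(1)$, and its mean is (23). The exceptional event contributes $o(1)$ to the expected error, which proves (20). ∎

In Theorem 5, the total rate is of order $N$ while the expected error stays bounded. For this source, $S_{\mu_{\rm MP}}(-u)=1/(1-u)$, so (7) reduces to the scalar equation $y=\int w^2(t+w)^{-1}d\nu(t)$.

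### B. The Low-Rate Slope

**Theorem 6.** *Let $b$ be a random variable in $(0,1]$, and let $\pi_\varepsilon$ be the law of $1-\varepsilon b$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\mathcal R(\mu_{\rm MP},\pi_\varepsilon)}\varepsilon=\frac v2,$$
*where $v$ is the unique positive solution of*
$$v=\mathbb E\Big[\max\{\sqrt b-\sqrt v,0\}^2\Big].\tag{24}$$

*Proof:* Equation (24) has a unique positive solution because its right side is continuous, non-increasing in $v$, and positive at zero. Regard $q$ as a function of $b$, and put $\rho_q=\mu_{\rm MP}\boxtimes\operatorname{law}q$. The mean of $\rho_q$ is $\mathbb Eq$, so (17) becomes
$$\frac{2\mathcal R}\varepsilon=\max_q\Big\{\mathbb E[qb]-\frac1\varepsilon\int(x-\varphi(x))\,d\rho_q\Big\}.$$
The integrand vanishes on $[0,1]$ and is positive beyond it. For $\varepsilon\le1/2$, the maximizers from Theorem 2 are monotone and bounded by 2. By Helly's selection theorem and the continuity of $\boxtimes$, the maximum tends to
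$$\sup\{\mathbb E[qb]:q\text{ bounded},\ \operatorname{supp}\rho_q\subseteq[0,1]\}.$$

By [21], the right endpoint of the support of $\rho_q$ is
$$\inf_{0<s<1/\|q\|_\infty}\Big\{\frac1s+\mathbb E\frac q{1-sq}\Big\}=\inf_s\frac1s\,\mathbb E\frac1{1-sq}.$$
With $u=sq$, homogeneity shows that the limit is the supremum of $\mathbb E[ub]/\mathbb E[(1-u)^{-1}]$ over $u\ge0$ with $\|u\|_\infty<1$. Pointwise,
$$ub-\frac v{1-u}\le\max\{\sqrt b-\sqrt v,0\}^2-v,$$
with equality at $u=\max\{1-\sqrt{v/b},0\}$. By (24), the right side has mean zero. The supremum is therefore $v$. ∎

For comparison, the sum distortion criterion has slope $\mathbb E[b]/8$. The two slopes agree when $b$ is constant. When $b$ is uniform on $(0,1]$, we get $v\approx0.139$, and the individual criteria require about 11% more rate.

## VI. Conclusion

For incoherent Gaussian sources with i.i.d. constraints, one equation in the spectral law and the constraint profile determines the limiting rate and distortion allocation, whether or not the SDC holds. It also determines the limiting reconstruction dimension when the spectral law has no atoms. Among admissible sources, incoherence is exactly the condition for this law to hold for every profile, and every permutation-insensitive RDF obeys it. For a uniformly random correlation matrix and prescribed constraints bounded away from 0 and 1, the expected error in the total rate is bounded independently of the source length. Stationary sources with a fixed non-flat spectrum are not incoherent and require a different formula.
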